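# Sharpness and Calibration of Union Bounds for Dense Submatrices of a Random Binary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense submatrix of a binary data matrix can be given a nominal p-value: the expected number of submatrices of the same shape, and at least the same density, in a random matrix. The significance bounds of Sun and Nobel rest on this union bound. We study how far it can be improved for an $n\times n$ matrix of independent Bernoulli($p$) entries, with $p$ fixed and $n\to\infty$. For $k\times k$ submatrices with $k/\log n\to\infty$ and $k\le n/2$, we show that the smallest nominal p-value is asymptotically standard exponential if and only if $k=o(n^{1/9}(\log n)^{4/9})$. Below this threshold the union bound cannot be improved by any constant factor. At the threshold we find the exact factor by which it can. We then let the data choose the shape, and show that the smallest nominal p-value over all submatrices, multiplied by $N_n\approx 4.87\,(n^2/\log n)^{1/9}$, is asymptotically standard exponential. Thus $N_n$ is the asymptotically exact multiplicity correction for a search over all $n^2$ shapes.

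## 1 Introduction

Error-tolerant itemset mining and bi-clustering search a data matrix for submatrices with an unusually large fraction of 1s. The search covers exponentially many candidates, so it returns something even when the data are pure noise. Sun and Nobel [10] assessed the output with a union bound, in which the number of submatrices of the reported shape is multiplied by a bound on the binomial tail. The Gaussian version of this product is the objective of the LAS bi-clustering algorithm [8]. We call the product, evaluated exactly, the *nominal p-value*, and we ask two questions about it.

The first question concerns sharpness. Sun and Nobel remark that union bounds tend to be loose. How much can be gained by accounting for the overlap between submatrices? We consider square submatrices whose side $k$ grows faster than $\log n$. Asymptotically nothing can be gained until $k$ reaches the order $n^{1/9}(\log n)^{4/9}$. At that order the gain is an explicit constant factor, and beyond it the gain is unbounded.

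The second question concerns selection. In the worked example of [10, Section 2.3], the aspect ratio and the fraction of 1s are read from the discovered submatrix and then substituted into the bound. The union bound, however, only protects a shape chosen in advance. A further factor of $n^2$ restores validity, but how small can this factor be? We show that the answer is an explicit constant times $(n^2/\log n)^{1/9}$, and that the constant does not depend on the density of the noise.

### 1.1 Overview

Section 2 states the results and relates them to earlier work. Section 3 describes a random matrix conditioned to contain an extreme submatrix. Section 4 uses this description to prove the limit laws. The lemmas are proved in the Appendix.

## 2 Nominal p-values in Random Matrices

Fix $p\in(0,1)$, and let $\mathbf Z_n$ be an $n\times n$ matrix of independent Bernoulli($p$) entries. A submatrix is identified with its index set $C=A\times B$, where $A$ and $B$ are nonempty. Its *shape* is $(|A|,|B|)$. For a set $E$ of positions, $S(E)$ is the number of 1s in $E$. Logarithms are natural. Put
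$$Q(m,s)=P\{\mathrm{Bin}(m,p)\ge s\},\qquad H(a,b)=\log\binom na+\log\binom nb .$$

**Definition:** Let $\nu(a,b,s)=e^{H(a,b)}Q(ab,s)$. The *nominal p-value* of $C=A\times B$ is $\nu(C)=\nu(|A|,|B|,S(C))$. It may exceed one.

If $s$ is the least count with $\nu(a,b,s)\le x$, then
$$\sum_{C\text{ of shape }(a,b)}P\{\nu(C)\le x\}=\nu(a,b,s)\le x. \tag{1}$$
The sum is zero if there is no such count.

### 2.1 Square Submatrices of a Given Size

Let $T_n(k)$ be the smallest nominal p-value of a $k\times k$ submatrix of $\mathbf Z_n$. By (1), $P\{T_n(k)\le x\}\le x$. Define
$$\kappa_n=e^{1/3}\Big(\frac\pi4\Big)^{4/9}n^{1/9}(\log n)^{4/9},\qquad G(\lambda)=\int_0^\infty\exp\Big\{-y-\frac{27\lambda^4}{256\,y^3}\Big\}\,dy .$$
The function $G$ decreases strictly from $G(0)=1$ to $G(\infty)=0$.

**Theorem 1** *Suppose that $k/\log n\to\infty$, $k\le n/2$, and $(k/\kappa_n)^{9/8}\to\lambda\in[0,\infty]$. Then for every $x>0$,*
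$$P\{T_n(k)\le x\}\to1-\exp\{-G(\lambda)^2x\}.$$

When $k=o(\kappa_n)$ the limit is $1-e^{-x}$, as it would be if the submatrices were independent. Taking $x$ small shows that the bound $x$ cannot be replaced by $(1-\varepsilon)x$ for any $\varepsilon>0$. When $0<\lambda<\infty$, the best asymptotic factor is $G(\lambda)^2$.

Sun and Nobel [10, 11] studied submatrices whose density is a constant larger than $p$. The relevant side is then of order $\log n$, just below the range of Theorem 1. Balister *et al.* [2] proved two-point concentration in the corresponding problem for random graphs. The closest limit law that we know of is due to Bhamidi, Dey and Nobel [3]. For Gaussian entries they obtained the analogue of the limit $1-e^{-x}$ when $k\le c\log n/\log\log n$, and weaker estimates when $\log k=o(\log n)$. They asked about larger $k$ and about other entry distributions. Theorem 1 locates, for Bernoulli entries, the point at which the comparison with independent variables fails.

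The exponent $1/9$ has appeared before in planted models. Hajek, Wu and Xu [7] observed that the conditions for weak and exact recovery of a Gaussian community cross at size $n^{1/9}$; see also Butucea, Ingster and Suslina [4]. The same mechanism operates here, because conditioning on an extreme submatrix resembles planting it. Those results are of first order in the signal strength, whereas our limit laws require an analysis at the boundary itself.

### 2.2 An Improved Union Bound

Let $D(\tau\|p)$ be the relative entropy between Bernoulli($\tau$) and Bernoulli($p$). We use the standard inequalities
$$\frac{e^{-mD(\tau\|p)}}{m+1}\le P\{\mathrm{Bin}(m,p)=s\}\le Q(m,s)\le e^{-mD(\tau\|p)},\qquad \tau=s/m\ge p. \tag{2}$$
The next bound holds for every $n$.

**Proposition 1** *Let $1\le a<n$, $1\le b\le n$ and $abp<s\le ab$. Put $\tau=s/(ab)$, let $\phi_q$ be the $\mathrm{Bin}(b,q)$ mass function, and set*
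$$\Lambda=\sum_z\min\{(n-a)\phi_p(z),\,a\phi_\tau(z)\}.$$
*The probability that some $a\times b$ submatrix has at least $s$ ones is at most $4n^3e^{-\Lambda}\nu(a,b,s)$.*

**Proof:** Fix $B$, and put $m=ab$ and $\xi=a/n$. Let $R_i=S(\{i\}\times B)$ and $W_i=\phi_\tau(R_i)/\phi_p(R_i)$. If $S(A\times B)\ge s$ for some $A$ of size $a$, then $\prod_{i\in A}W_i\ge e^{mD(\tau\|p)}$. Hence
$$\prod_{i=1}^n\max\{1-\xi,\ \xi W_i\}\ \ge\ \xi^a(1-\xi)^{n-a}e^{mD(\tau\|p)} .$$
The factors on the left are independent, each with mean $1-\Lambda/n$. Also $\binom na\xi^a(1-\xi)^{n-a}\ge1/(n+1)$. By Markov's inequality and (2), the displayed event has probability at most $(n+1)(m+1)\binom naQ(m,s)e^{-\Lambda}$. Now sum over $B$. ∎

The following consequence is proved in Section 4.

**Corollary 1** *If $\kappa_n\log n\le k\le n^{3/5}$, then $\log T_n(k)\ge\frac15(k/\kappa_n)^{9/8}$ with probability tending to one.*

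Gamarnik and Zadik [6] and El Cheairi and Gamarnik [5] studied densest subgraphs of polynomial size, which are principal submatrices of a symmetric matrix. For $k=n^\gamma$ with $\gamma<1/2$, the estimate stated in [5, Theorem 2.1] corresponds to a nominal p-value of at most $\exp\{O(\log^2n)\}$. Corollary 1 shows that the analogous statement fails in the present model when $\gamma>1/9$. We do not use their estimates or examine the symmetric model.

### 2.3 Submatrices of Arbitrary Shape

Let $T_n$ be the minimum of $\nu(C)$ over all submatrices of $\mathbf Z_n$, and define
$$N_n=\frac83\,\Gamma\Big(\frac89\Big)^2\frac{\kappa_n^2}{\log n}\approx4.87\Big(\frac{n^2}{\log n}\Big)^{1/9}.$$

**Theorem 2** *For every $x>0$, $P\{N_nT_n\le x\}\to1-e^{-x}$. If $(a,b)$ is the shape of any minimizer, then $a/\kappa_n$, $\kappa_n/a$ and $(a/b-1)\log n$ are bounded in probability.*

Thus the most significant-looking submatrix in pure noise is almost square, with side of order $\kappa_n$. The following calibration is immediate.

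**Corollary 2** *For any submatrix $\hat C$ selected from the data and any $0<\alpha<1$,*
$$\limsup_n P\{1-e^{-N_n\nu(\hat C)}\le\alpha\}\le\alpha,$$
*with equality when $\hat C$ minimizes $\nu$. If $M_n=o(N_n)$, then $M_nT_n\to0$ in probability, so no multiplier of smaller order gives a valid p-value for every selection rule.*

The quantity $-\log T_n$ is the binary counterpart of the maximal LAS score of Shabalin *et al.* [8]. We know of no earlier limit law for either quantity.

## 3 Local Structure of an Extreme Submatrix

Our approach is to condition on one extreme submatrix and compute the probability that it beats its neighbors. This general idea is familiar from Aldous's clumping heuristic [1] and from the change of measure method of Siegmund and Yakir [9].

### 3.1 The Conditioned Model

For a shape $(a,b)$ and a count $s$, write $\sigma^2=p(1-p)$ and
$$m=ab,\quad k=\sqrt{ab},\quad \tau=\frac sm,\quad t=\frac{s-mp}{\sigma\sqrt m},\quad \delta=\sqrt{\frac{\log n}k},$$
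$$L=\log\frac nk,\quad L_a=\log\frac na,\quad L_b=\log\frac nb .$$
We describe the shape by the coordinates
$$u=\frac k{\kappa_n},\qquad w=\frac{\log n}6\log\frac ab,\qquad \lambda_1=u^{9/8}e^{w},\qquad\lambda_2=u^{9/8}e^{-w}.$$

**Definition:** A sequence of shapes is *regular* if $1/11\le a/b\le11$, $k/\log n\to\infty$ and $k\le n^{3/5}$. A sequence of triples $(a,b,s)$ is *regular* if, in addition, $n^{-4}\le\nu(a,b,s)\le e^{k/\log n}$.

Limits are taken along arbitrary sequences satisfying the stated hypotheses. They therefore hold uniformly over the families used below. The letter $c$ denotes a positive constant that may change from line to line. We show in the Appendix that, for regular shapes,
$$\sum_{C\text{ of shape }(a,b)}P\{\nu(C)\le x\}\sim x\qquad\text{when } n^{-3}\le x\le e^{k/\log n}. \tag{3}$$

Fix a regular triple and a submatrix $C=A\times B$ of shape $(a,b)$. Let $P^s$ be the law of $\mathbf Z_n$ given $S(C)=s$. Let $P^\tau$ be the law under which the entries are independent, Bernoulli($\tau$) in $C$ and Bernoulli($p$) elsewhere. The log likelihood ratio of $\tau$ against $p$ on a set $E$ is
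$$\ell(E)=S(E)\log\frac\tau p+(|E|-S(E))\log\frac{1-\tau}{1-p}.$$

**Definition:** A *line* is a row or column. It is *inner* if it is a row or column of $C$, and *outer* otherwise. The *gain* of row $i$ is $\ell(\{i\}\times B)-L_a$, and the gain of column $i$ is $\ell(A\times\{i\})-L_b$. The *margin* of an inner line is its gain. The margin of an outer line is minus its gain.

### 3.2 Single Lines

Under $P^\tau$, let $e_{\rm out}(y)$ be the expected number of outer rows with gain at least $y$. Let $e_{\rm in}(y)$ be the expected number of inner rows with gain at most $y$. Statements for columns follow by transposition.

**Lemma 1** *Let $(a,b,s)$ be regular.*

*(a) If $k\ge\log^4n$ and $b\le a$, then $e_{\rm out}(1)\ge c\,u^{9/8}e^{c|w|}$ for large $n$.*

*(b) Suppose that $k\ge\log^4n$, and that either $a=b$ or all of $u$, $1/u$ and $w$ are bounded. Put $\omega=(8\log n/(9L))^{1/2}$. For fixed $y$,*
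$$e_{\rm out}(y)\sim\tfrac14\omega\lambda_1e^{-3y/4},\qquad e_{\rm in}(y)\sim\tfrac34\omega\lambda_1e^{y/4}.$$

*(c) If $a\sim b$, the $P^s$-expected number of lines with margin at most $y$ is at most $e^yk^{9/8}n^{-1/8+o(1)}$, uniformly in $y\ge0$.*

Let $X_1$ be the smallest gain of an inner row, and $Y_1$ the largest gain of an outer row. Define $X_2$ and $Y_2$ likewise for columns.

**Lemma 2** *Let $(a,b,s)$ be regular. The following hold under $P^s$.*

*(a) Suppose that $(u,w)$ converges in $(0,\infty)\times\mathbb R$. Then $X_1,Y_1,X_2,Y_2$ converge jointly in law to independent variables, and*
$$P^s\{X_i>y\}=e^{-\frac34\lambda_ie^{y/4}}+o(1),\qquad P^s\{Y_i<y\}=e^{-\frac14\lambda_ie^{-3y/4}}+o(1).$$

*(b) If $a=b$ and $u\to0$, then $X_i\to\infty$ and $Y_i\to-\infty$ in probability.*

*(c) If $a=b$ and $u\to\infty$, then $P^s\{X_1<Y_1\}\to1$.*

### 3.3 Competing Submatrices

The *distance* from $C$ to $C'=A'\times B'$ is $j=|A\triangle A'|+|B\triangle B'|$. Let $d(C')$ be the sum of the margins of these $j$ lines. Lemma 3 shows that the margins govern nearby submatrices. Lemma 4 excludes distant competitors that share a line with $C$.

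**Lemma 3** *There is an $\varepsilon_0>0$ such that, for regular triples and large $n$, the following holds with $P^s$-probability at least $1-n^{-3}$. Uniformly over all $C'$ with $1\le j\le\varepsilon_0k$,*
$$\log\nu(C')-\log\nu(C)=d(C')+O\big(j\sqrt{j/k}\,\log n\big)+o(1).$$
*Both $\varepsilon_0$ and the implied constant depend only on $p$.*

**Lemma 4** *Let $(a,b,s)$ be regular, with $a\sim b$ and $k=O(\kappa_n)$. Let $\mathcal W$ be a set of shapes $(a',b')$ with $a'\sim b'\asymp k$ uniformly. Fix $x,\varepsilon>0$. With $P^s$-probability tending to one, $\nu(C')>x$ for every $C'$ that has shape in $\mathcal W$, shares a line with $C$, and is at distance more than $\varepsilon k$ from $C$.*

## 4 The Limit Laws

We first minimize over a restricted set $\mathcal W$ of shapes. There are two cases, each with a normalization $N$ and a weight $\chi$.

*Case I.* $\mathcal W=\{(k,k)\}$, where $k$ is as in Theorem 1 and $\lambda<\infty$. Here $N=1$ and $\chi=G(\lambda)^2$.

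*Case II.* $\mathcal W=\mathcal W_K=\{(a,b):1/K\le u\le K,\ |w|\le K\}$ for a fixed $K>1$. Here $N=N_n$ and $\chi(a,b)=e^{-\lambda_1-\lambda_2}$.

**Proposition 2** *In both cases $\rho=\lim_n N^{-1}\sum_{\mathcal W}\chi$ exists. If $T$ is the smallest nominal p-value over shapes in $\mathcal W$, then $P\{NT\le x\}\to1-e^{-\rho x}$ for every $x>0$. In Case II, $\rho\to1$ as $K\to\infty$.*

**Proof:** *Step 1: the constant.* Case I is immediate. In Case II, the map $(u,w)\mapsto(a,b)$ has Jacobian $6u\kappa_n^2/\log n$. A Riemann sum gives $|\mathcal W|=O(N)$ and
$$\sum_{\mathcal W}\chi\sim\frac{6\kappa_n^2}{\log n}\int_{1/K}^K\int_{-K}^Ku\,e^{-\lambda_1-\lambda_2}\,dw\,du .$$
Since $u\,du\,dw=\frac49(\lambda_1\lambda_2)^{-1/9}d\lambda_1d\lambda_2$, the integral tends to $\frac49\Gamma(8/9)^2$ as $K\to\infty$. Hence $\rho\to1$.

Only $O(\kappa_n)=o(N)$ shapes of $\mathcal W_K$ have a neighbor $(a\pm1,b)$ or $(a,b\pm1)$ outside $\mathcal W_K$. We call these boundary shapes. Case I has none by convention.

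*Step 2: local optimality.* Fix $x>0$. Let $C$ have a non-boundary shape in $\mathcal W$, and suppose that $n^{-3}\le\nu(a,b,s)\le x/N$. Call $C$ a *peak* if $\nu(C)<\nu(C')$ for every other $C'$ that has shape in $\mathcal W$ and shares a line with $C$. Call it a *weak peak* if the same holds with $\le$. Put
$$\Delta=\min\{X_1-Y_1,\ X_2-Y_2\}\ \text{ in Case I},\qquad \Delta=\min\{X_1,X_2,-Y_1,-Y_2\}\ \text{ in Case II}.$$
We claim that the events "peak" and "weak peak" each differ from $\{\Delta>0\}$ by an event of $P^s$-probability $o(1)$.

By Lemma 2, $\limsup_n P^s\{|\Delta|\le\eta\}\to0$ as $\eta\to0$. It therefore suffices to fix $\eta>0$ and consider $|\Delta|>\eta$. We may assume that the event of Lemma 3 holds.

Suppose that $\Delta<-\eta$. In Case I, an exchange of two lines increases the number of 1s. In Case II, adding or deleting one line lowers $\nu$, by Lemma 3. So $C$ is not a weak peak.

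Suppose that $\Delta>\eta$. In Case II every margin exceeds $\eta$. In Case I, pair each line deleted from $C$ with an added line of the same kind. The margins in each pair have sum greater than $\eta$. In both cases $d(C')\ge\eta j/2$, and this dominates the error in Lemma 3 when $j\le k/\log^3n$.

For larger $j$, apply Lemma 1(c) with $y=\frac1{20}\log n$. Since $k^{1/8}n^{-1/8}\le n^{-1/9+o(1)}$, with probability tending to one fewer than $k/(4\log^3n)$ lines have margin at most $y$. When $j>k/\log^3n$, at least half of the lines in Case II, or of the pairs in Case I, involve no such margin. The remaining terms are positive, so $d(C')\ge\frac1{40}j\log n$. This dominates the error for $j\le\varepsilon k$ if $\varepsilon$ is a small constant. Lemma 4 covers $j>\varepsilon k$, and the claim follows.

Next,
$$P^s\{\Delta>0\}=\chi+o(1). \tag{4}$$
In Case II this is Lemma 2(a) with $y=0$. In Case I with $\lambda=0$ it is Lemma 2(b). In Case I with $\lambda>0$, the limit $V$ of $\frac34\lambda e^{X_i/4}$ is standard exponential. Therefore
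$$P^s\{Y_i<X_i\}\to E\exp\Big\{-\frac\lambda4\Big(\frac{3\lambda}{4V}\Big)^3\Big\}=G(\lambda),$$
and the events for $i=1,2$ are asymptotically independent.

*Step 3: an integral equation.* Let $T^C$ be the smallest nominal p-value among submatrices that have shape in $\mathcal W$ and share no line with $C$. It is independent of the entries in the lines of $C$, which determine $S(C)$ and $\Delta$. By symmetry, a uniformly chosen minimizer for $T$ shares a line with $C$ with probability $O(k^2/n)$. Hence $P\{T^C\ne T\}=o(1)$.

Let $F_n(x)=P\{NT\le x\}$. Counting unique minimizers, and then all minimizers, gives
$$F_n(x)\ge\sum_CP\{N\nu(C)\le x,\ C\text{ a peak},\ T^C>\nu(C)\},$$
$$F_n(x)\le\sum_CP\{N\nu(C)\le x,\ C\text{ a weak peak},\ T^C\ge\nu(C)\}.$$
By (1), boundary shapes and values $\nu(C)<n^{-3}$ contribute $o(1)$ to these sums. Also $\sum_CP\{N\nu(C)\le x\}=O(1)$.

Define a measure by $\rho_n(0,y]=\sum_C\chi\,P\{N\nu(C)\le y\}$. By (3), $\rho_n(0,y]\to\rho y$. Conditioning on $S(C)$ and applying Step 2 yields
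$$\int_{(0,x]}(1-F_n(y))\,d\rho_n(y)-o(1)\ \le\ F_n(x)\ \le\ \int_{(0,x]}(1-F_n(y-))\,d\rho_n(y)+o(1).$$
Let $F$ be any subsequential limit of $F_n$ given by Helly's theorem. The integrands are bounded and monotone, so both integrals converge to $\rho\int_0^x(1-F(y))\,dy$. Thus $F(x)=\rho\int_0^x(1-F(y))\,dy$, which forces $F(x)=1-e^{-\rho x}$. ∎

To exclude other shapes we use a consequence of Proposition 1. Write $a^\circ=\min\{a,n-a\}$. In the notation of that proposition,
$$a^\circ\ge n^{1/11},\quad\nu(a,b,s)\ge n^{-3},\quad\Lambda\le\log^2n\quad\Longrightarrow\quad\frac{H(a,b)}a\ge(1-o(1))\log(n-a). \tag{5}$$
To see this, let $J=\{z:a\phi_\tau(z)>(n-a)\phi_p(z)\}$. Then $\phi_p(J)\le\Lambda/(n-a)$ and $\phi_\tau(J)\ge1-\Lambda/a$. The data processing inequality gives
$$bD(\tau\|p)\ge\phi_\tau(J)\log\frac1{\phi_p(J)}-\log2\ge(1-o(1))\log(n-a).$$
On the other hand, (2) gives $abD(\tau\|p)\le H(a,b)+3\log n$. This proves (5).

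Whenever we apply (5) below, $Q(ab,s)<1/2$. This ensures that $s>abp$, because $Q(m,\lfloor mp\rfloor)\ge1/2$.

**Proof of Theorem 1:** Proposition 2 covers $\lambda<\infty$. Let $\lambda=\infty$. By passing to subsequences, we may treat $k\le n^{3/5}$ and $k>n^{3/5}$ separately.

A minimizer must have $X_1\ge Y_1$. If $k\le n^{3/5}$, then (1) and Lemma 2(c) give $P\{T_n(k)\le x\}\le n^{-3}+x\cdot o(1)$.

Suppose that $n^{3/5}<k\le n/2$. Let $s$ be the least count with $\nu(k,k,s)\le x$; if there is none, the probability is zero. Since $H(k,k)/k\le2\log(en/k)\le0.8\log n+2$, the conclusion of (5) fails. So either $\nu(k,k,s)<n^{-3}$ or $\Lambda>\log^2n$. The probability tends to zero by (1) in the first case, and by Proposition 1 in the second. ∎

**Proof of Corollary 1:** Put $x=\exp\{u^{9/8}/5\}$. For large $n$ we have $u^{9/8}\le k(k/n)^{1/8}\le k/\log n$. By (3), the least $s$ with $\nu(k,k,s)\le x$ gives a regular triple.

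A row with count $z$ has nonnegative gain exactly when $a\phi_\tau(z)\ge n\phi_p(z)$. Hence $\Lambda\ge e_{\rm out}(0)$, which is at least $(\frac14-o(1))u^{9/8}$ by Lemma 1(b), since $\omega\ge1$. As $u^{9/8}\ge(\log n)^{9/8}$, Proposition 1 gives $P\{T_n(k)\le x\}\le4n^3xe^{-\Lambda}\to0$. ∎

**Proof of Theorem 2:** Fix $x>0$ and put $\alpha=x/N_n$. By Proposition 2, both assertions will follow from
$$\lim_{K\to\infty}\limsup_nP\{T_n\le\alpha\text{ and some minimizer has shape outside }\mathcal W_K\}=0. \tag{6}$$
For each shape let $s$ be the least count with $\nu(a,b,s)\le\alpha$, ignoring shapes that have none. With probability tending to one, no shape in the following three classes attains the level $\alpha$.

1. Shapes with $\nu(a,b,s)<n^{-3}$. By (1), they contribute at most $1/n$.
2. Shapes with $a^\circ,b^\circ\le n^{1/10}$. They contribute $O(n^{1/5}\alpha)=o(1)$.
3. Shapes for which $\Lambda$, or its analogue for columns, exceeds $\log^2n$. By Proposition 1, they contribute at most $4n^5\alpha e^{-\log^2n}$.

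Consider a remaining shape. By symmetry assume that $a^\circ\ge b^\circ$, so that $a^\circ>n^{1/10}$ and $H(a,b)\le2a\log(en/a)$. Then (5) rules out $a>n/2$, and it goes on to give $a\le n^{1/2+o(1)}$. Since $\log\binom na\le a(0.9\log n+1)$, it also gives
$$b^\circ\log n\ge\log\binom nb\ge(0.1-o(1))\,a\log n .$$
Thus $b^\circ\ge a/11\ge n^{1/11}$ for large $n$. If $b>n/2$, then $H(a,b)/b\le4\log2$, contrary to the column version of (5). So $a/11\le b\le a$. Every remaining shape is therefore regular, with $k\ge n^{1/11}$.

Take such a shape with $b\le a$, and any count $s$ with $n^{-3}\le\nu(a,b,s)\le\alpha$. On the event of Lemma 3, adding an outer row of gain at least 1 lowers $\nu$. The outer rows are independent and unaffected by the conditioning. By Lemma 1(a),
$$P^s\{C\text{ is a minimizer}\}\le n^{-3}+\exp\{-cu^{9/8}e^{c|w|}\}.$$
Using columns gives the same bound when $b>a$. By (1), the probability in (6) is at most
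$$o(1)+\frac x{N_n}\sum\exp\{-cu^{9/8}e^{c|w|}\},$$
where the sum is over the remaining shapes outside $\mathcal W_K$.

On the unit square around such a shape, $u$ changes by a factor $1+o(1)$ and $w$ changes by $o(1)$. Using the Jacobian from Step 1 and decreasing $c$, we bound the second term by a constant times
$$x\iint u\exp\{-cu^{9/8}e^{c|w|}\}\,du\,dw,$$
taken outside $[2/K,K/2]\times[-K/2,K/2]$. Integration over all $u>0$ gives a constant multiple of $e^{-16c|w|/9}$, so the integrand is integrable on $(0,\infty)\times\mathbb R$. This proves (6). ∎

## 5 Conclusion

For square submatrices of superlogarithmic side, the union bound is asymptotically sharp as long as a typical extreme submatrix cannot be improved by exchanging one row or column. This stability is lost at side $\kappa_n$. The shapes that retain stability under adding or deleting a line account for the multiplicity $N_n$.

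The results are asymptotic. Since $\kappa_n$ outgrows $\log n$ slowly, we make no claim about their accuracy at moderate $n$. We have not treated Gaussian entries or non-square data matrices, and we have not proved an upper bound matching Corollary 1.

## 6 Appendix

The proofs use two standard facts.

**Fact 1:** If $\tau-p\to0$ and $t\to\infty$, then
$$Q(m,s)\sim\frac{e^{-mD(\tau\|p)}}{\sqrt{2\pi}\,t},\qquad mD(\tau\|p)=\frac{t^2}2\,(1+O(\tau-p)).$$
This holds uniformly for $p$ in compact subsets of $(0,1)$, and by symmetry for lower tails.

**Proof:** By Stirling's formula, the mass at $s$ is asymptotic to $e^{-mD(\tau\|p)}/(\sigma\sqrt{2\pi m})$. The ratios of successive masses decrease. Between $s$ and $s+\sqrt m$ they equal $1-(1+o(1))(\tau-p)/\sigma^2$. Since $\sqrt m(\tau-p)\to\infty$, summing a geometric series gives the first formula. The second is Taylor's theorem. ∎

For regular triples, Stirling's formula and (2) give
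$$mD(\tau\|p)=H(a,b)+o(k)=a(L_a+1)+b(L_b+1)+o(k). \tag{7}$$
Consequently $\tau-p\asymp\delta$ and $t^2=2mD(\tau\|p)(1+O(\delta))$. If $a\sim b$, then $t^2\sim4kL$. We also have
$$\ell(E)=\theta\,(S(E)-\tau|E|)+|E|\,D(\tau\|p),\qquad\theta=\log\frac{\tau(1-p)}{p(1-\tau)}=\frac{\tau-p}{\sigma^2}(1+O(\delta)). \tag{8}$$

To prove (3), let $s$ be the least count with $\nu(a,b,s)\le x$. It exists because $e^{H(a,b)}p^m<n^{-3}$ for large $n$. Since $Q(m,s)\to0$, we have $t\to\infty$. Since $\nu(a,b,s-1)>x$, (2) gives $\tau-p=O(\delta)$. Fact 1 now yields $Q(m,s)\sim Q(m,s-1)$, so $\nu(a,b,s)\sim x$.

**Fact 2:** For regular triples, $P^s(\mathcal E)\le O(k)P^\tau(\mathcal E)$ for every event $\mathcal E$. If $\mathcal E$ is determined by a bounded number of lines, then
$$(1-o(1))P^\tau(\mathcal E)-2e^{-c\sqrt k}\le P^s(\mathcal E)\le(1+o(1))P^\tau(\mathcal E).$$

**Proof:** The law $P^s$ equals $P^\tau$ conditioned on $S(C)=s$, an event with probability of order $1/k$. This gives the first claim.

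For the second, suppose that the given lines contain $m_0=O(k)$ entries of $C$, of which $s_0$ are 1s. On these lines the density of $P^s$ with respect to $P^\tau$ is
$$\frac{P\{\mathrm{Bin}(m-m_0,\tau)=s-s_0\}}{P\{\mathrm{Bin}(m,\tau)=s\}}.$$
By the local limit theorem this is at most $1+o(1)$, and it equals $1+o(1)$ when $|s_0-\tau m_0|\le k^{3/4}$. By Hoeffding's inequality, the last condition fails with $P^\tau$-probability at most $2e^{-c\sqrt k}$. ∎

**Proof of Lemma 1:** Put $\mu=t/\sqrt a$ and $\beta=b/a$. By (8), $\ell(\{i\}\times B)$ is an affine function of a binomial variable under $P^\tau$. Up to factors $1+O(\delta)$, its variance is $\mu^2$, and its mean is $\mu^2/2$ for an inner row and $-\mu^2/2$ for an outer row.

Suppose that $k\ge\log^4n$, so that $\delta\log n\to0$. By (7),
$$\mu^2=2(L_a+1)+2\beta(L_b+1)+o(1). \tag{9}$$
For fixed $y$, both numbers $z_\pm=\mu/2\pm(L_a+y)/\mu$ are positive and of order $\sqrt{\log n}$. Apply Fact 1 to a single row. The errors in the exponent, including those from rounding, are $O(\delta\log n)=o(1)$. Thus
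$$e_{\rm out}(y)\sim\frac{n\,e^{-z_+^2/2}}{\sqrt{2\pi}\,z_+},\qquad e_{\rm in}(y)\sim\frac{a\,e^{-z_-^2/2}}{\sqrt{2\pi}\,z_-}. \tag{10}$$
Put $f=\mu^2/8+L_a^2/(2\mu^2)$. Then
$$\frac{z_\pm^2}2=f\pm\frac{L_a}2+y\Big(\frac{L_a}{\mu^2}\pm\frac12\Big)+o(1),\qquad ne^{-L_a/2}=ae^{L_a/2}=\sqrt{na}.$$

(a) By (9) and convexity in $\beta\in[0,1]$,
$$f=\frac{L_a}4\Big(1+\beta+\frac1{1+\beta}\Big)+O(1)\le\frac{5L_a}8-\frac{(1-\beta)L_a}8+O(1).$$
Hence $e_{\rm out}(1)\ge c\,a^{9/8}n^{-1/8}(\log n)^{-1/2}e^{(1-\beta)L_a/8}$. Now use $a\ge k$ and $(1-\beta)L_a\ge c|w|$.

(b) Either $w=0$, or $w$ is bounded and $L\sim\frac89\log n$. In both cases (9) becomes $\mu^2=4L_a+4-32w/3+o(1)$. The derivative of $f$ with respect to $\mu^2$ at $4L_a$ is $3/32$, so
$$f=\tfrac58L_a+\tfrac38-w+o(1).$$
Moreover $z_+\sim\frac32\sqrt L$ and $z_-\sim\frac12\sqrt L$. Substitute these into (10), and use $\kappa_n^{9/8}=\frac12e^{3/8}n^{1/8}\sqrt{\pi\log n}$.

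(c) Here we do not assume that $k\ge\log^4n$. Write $\ell$ for the log likelihood ratio of one row, and $E_q$ for expectation when its entries are Bernoulli($q$). Each entry contributes $O(\delta)$ to $\ell$, so Taylor expansion gives
$$E_\tau e^{-\ell/4}=E_pe^{3\ell/4}=\exp\{-\tfrac3{32}\mu^2(1+O(\delta))\}=e^{-(3/8+o(1))L}.$$
By Markov's inequality, the $P^\tau$-expected number of rows with margin at most $y$ is at most
$$\big(ne^{-3(L_a-y)/4}+ae^{(L_a+y)/4}\big)e^{-(3/8+o(1))L}\le e^yk^{9/8}n^{-1/8+o(1)}.$$
The same holds for columns, and Fact 2 transfers the bound to $P^s$. ∎

**Proof of Lemma 2:** (a) Here $\omega\to1$. The gains of outer lines depend on disjoint sets of entries outside $C$. They are thus independent of one another and of $(X_1,X_2)$, and Lemma 1(b) gives the limits of $Y_1$ and $Y_2$.

Fix $y_1,y_2$. Let $V_1$ count the inner rows with gain at most $y_1$, and $V_2$ the inner columns with gain at most $y_2$. Take a fixed number of inner rows and columns. Omitting the entries where they cross changes each gain by $O(\delta)=o(1)$ and makes the gains independent under $P^\tau$.

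The expressions in Lemma 1(b) are continuous in $y$. Hence the probability that all the chosen lines are counted is asymptotic to the product of their individual probabilities. This product is at least a fixed negative power of $k$, so Fact 2 gives the same asymptotics under $P^s$. The joint factorial moments of $(V_1,V_2)$ therefore converge to those of independent Poisson variables with means $\lim\frac34\lambda_ie^{y_i/4}$. Finally, $X_i>y_i$ exactly when $V_i=0$.

(b) For each fixed $y\ge0$, the expected number of lines with margin at most $y$ tends to zero. This follows from Lemma 1(c) when $k<\log^4n$, and from Lemma 1(b) and Fact 2 otherwise.

(c) Count the inner rows with gain at most $-1$, and the outer rows with gain at least $1$. By Lemma 1(b) and Fact 2, both counts have means tending to infinity. Distinct rows are independent under $P^\tau$, so by Fact 2 each second factorial moment is at most $1+o(1)$ times the squared mean. By Chebyshev's inequality, both counts are positive with probability tending to one. ∎

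**Proof of Lemma 3:** Consider the event on which the following two bounds hold, with deviations measured from the $P^\tau$-mean.

- For each of the $2n$ segments $\{i\}\times B$ and $A\times\{i\}$, the deviation of $S$ is at most $2\sqrt{\max\{a,b\}\log n}$.
- For every rectangle $I\times J$, the deviation is at most $2\sqrt{|I||J|(|I|+|J|)\log n}$.

By Hoeffding's inequality and a union bound, this event fails with $P^\tau$-probability $O(n^{-7})$. By Fact 2, it fails with $P^s$-probability at most $n^{-3}$.

Write $\bar S(E)=S(E)-\tau|E|$, and recall that $\tau-p\asymp\delta$. On the event above, each segment has $\bar S=O(\sqrt{k\log n})$. Each rectangle with sides at most $j\le k$ has $\bar S=O(j^{3/2}\sqrt{\log n})$, and hence $\ell=O(j\sqrt{j/k}\log n)$ by (8).

Put $v=1_{A'}-1_A$ and $v'=1_{B'}-1_B$. Then
$$1_{C'}-1_C=v\otimes1_B+1_A\otimes v'+v\otimes v'.$$
The first two terms form a signed sum of $j$ segments. The last is a signed sum of four rectangles with sides at most $j$. Therefore
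$$\ell(C')-\ell(C)=(a'-a)L_a+(b'-b)L_b-d(C')+O(j\sqrt{j/k}\log n). \tag{11}$$

Since $\bar S(C)=0$, the same decomposition gives $\bar S(C')=O(j\sqrt{k\log n})$. Let primes denote quantities attached to $C'$. For $j\le\varepsilon_0k$ with $\varepsilon_0$ small, we obtain $\tau'-\tau=O(\delta j/k)$, $\tau'-p\asymp\delta$ and $\log(t'/t)=O(j/k)$. Fact 1 thus applies uniformly, and
$$\log\frac{\nu(C')}{\nu(C)}=H(a',b')-H(a,b)-m'D(\tau'\|p)+mD(\tau\|p)+O(j/k)+o(1).$$
Here $mD(\tau\|p)=\ell(C)$, while
$$m'D(\tau'\|p)=\ell(C')+m'D(\tau'\|\tau)=\ell(C')+O(j^2\log n/k).$$
Ratios of consecutive binomial coefficients give
$$H(a',b')-H(a,b)=(a'-a)L_a+(b'-b)L_b+O(j^2/k+jk/n).$$
Combine these formulas with (11), noting that $k/n\le k^{-1/2}$. ∎

**Proof of Lemma 4:** There are $O(k^2)$ shapes in $\mathcal W$. Fix one, and let $s'$ be the least count with $\nu(a',b',s')\le x$. By (3) this triple is regular, and we use primes for its parameters.

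Put $h_1=|A\cap A'|$, $h_2=|B\cap B'|$ and $h=h_1+h_2\ge1$. The number of submatrices $C'$ of this shape with a given $h$ is at most
$$e^{H'}\binom{a+b}h\Big(\frac{O(k)}n\Big)^h. \tag{12}$$
We bound the expected number of them with $S(C')\ge s'$, splitting at $h=\gamma k$ for a small constant $\gamma$.

*Case 1: $h\le\gamma k$.* Markov's inequality, applied to the likelihood ratio of $\tau'$ against $p$ on $C'$, gives
$$P^\tau\{S(C')\ge s'\}\le e^{-m'D(\tau'\|p)}\Big(1+\frac{(\tau-p)(\tau'-p)}{\sigma^2}\Big)^{h_1h_2}.$$
The last factor is $\exp\{O(h^2\log n/k)\}$, which is at most $n^{h/100}$ when $\gamma$ is small. By Fact 1, $e^{H'-m'D(\tau'\|p)}=O(t')=O(k)$. Passing to $P^s$ costs another factor $O(k)$. After summing over shapes, the total is at most
$$O(k^4)\sum_{h\ge1}\big(O(k^2)\,n^{-0.99}\big)^h=O(k^6n^{-0.99})=o(1).$$

*Case 2: $h>\gamma k$.* Under the original measure $P$, let $U$ and $U'$ be the standardized versions of $S(C)$ and $S(C')$. Their correlation is $r=h_1h_2/(kk')$, and
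$$r^2=\frac{h_1}a\cdot\frac{h_1}{a'}\cdot\frac{h_2}b\cdot\frac{h_2}{b'}.$$
The distance exceeds $\varepsilon k$, so one of these four factors is bounded away from 1. Hence $r\le1-c$. Set
$$\zeta=\frac{t-rt'}{1-r^2},\qquad\zeta'=\frac{t'-rt}{1-r^2}.$$
Since $r\le k'/k$, we have $r\le\sqrt{(1-c)k'/k}$. Since $t'/t\sim\sqrt{k'/k}$, it follows that $\zeta'>0$ for large $n$.

In $\zeta U+\zeta'U'$, each of the $O(k^2)$ entries has coefficient $O(\delta)$. Therefore
$$\log Ee^{\zeta U+\zeta'U'}=\tfrac12(\zeta^2+2r\zeta\zeta'+\zeta'^2)+O(k^2\delta^3),$$
and the error is $o(kL)$. Markov's inequality, followed by $t^2+t'^2\ge2tt'$, yields
$$\log P\{U=t,\ U'\ge t'\}\le-\frac{t^2+t'^2-2rtt'}{2(1-r^2)}+o(kL)\le-\frac{t^2+t'^2}2+\frac{r\,tt'}{1+r}+o(kL).$$

By (2) and (7), $\log P\{U=t\}=-t^2/2+o(kL)$ and $H'=t'^2/2+o(kL)$. Also $tt'\sim4L\sqrt{kk'}$ and $\sqrt{rkk'}=\sqrt{h_1h_2}\le h/2$. Thus
$$\log P^s\{S(C')\ge s'\}\le-H'+\frac{2\sqrt r}{1+r}\,hL+o(kL)\le-H'+(1-c)hL+o(kL).$$
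The count (12) is at most $e^{H'-hL+O(k)}$. Each shape and each value of $h$ therefore contributes at most $e^{-c\gamma kL+o(kL)}$. There are $O(k^3)$ such choices, so the total tends to zero. ∎
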